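# On testing for stable and strategy-proof matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a strict preference list of length $N$ over a universe $U$ is substitutable can be tested in polynomial time [6, 1, 2]. In many-to-one matching with contracts, the lists that guarantee a stable and doctor-strategy-proof mechanism are characterized by three other conditions, due to Hatfield, Kominers and Westkamp [7]. We show that their conjunction can be tested in time $N^{O(\log\log N)}|U|^{O(1)}$ and, unless the Exponential Time Hypothesis fails, not in time $N^{o(\log\log N)}|U|^{O(1)}$. The conjunction of the first two conditions can be tested in time $O(|U|^2N^2)$. The lower bound holds even for lists that satisfy these two.

---

Let $U$ be a finite set of *contracts* between a hospital and some doctors. Each contract $x$ belongs to one doctor $d(x)$. For $A\subseteq U$, we write $d(A)$ for the set of its doctors, $A_j$ for its contracts with doctor $j$, and $A_D$ for its contracts with doctors in $D$. We abbreviate $A\cup\{x\}$ to $A+x$. Logarithms are binary.

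A set is *feasible* if it has at most one contract per doctor. The hospital's *preference list* $\mathbb Y$ is a sequence of $N$ distinct feasible sets ending with $\emptyset$, and $X\succ Z$ means that $X$ comes before $Z$. The choice $f(A)$ is the earliest member contained in $A$. Clearly,

$$\text{(outcast)}\qquad f(A)\subseteq B\subseteq A\quad\text{implies}\quad f(B)=f(A).$$

Members that contain an earlier member are never chosen and can be deleted in time $O(|U|N^2)$. As in [2], we therefore take $\mathbb Y$ to be *coherent*, so that $f(X)=X$ exactly for $X\in\mathbb Y$. Let $r$ be the largest size of a member. The list is *complete* if all subsets of members are members, and *substitutable* if $f(B)\cap A\subseteq f(A)$ whenever $A\subseteq B$.

A sequence $x_1,\dots,x_m$ of distinct contracts is *observable* if $d(x_i)\notin d(f(\{x_1,\dots,x_{i-1}\}))$ for all $i$. *Observable substitutability* and *observable size monotonicity* require, for every such sequence and $A=\{x_1,\dots,x_{m-1}\}$, that

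$$\text{(OS)}\quad f(A+x_m)\subseteq f(A)+x_m,\qquad\qquad \text{(OSM)}\quad |f(A+x_m)|\ge |f(A)|.$$

A *profile* $P$ gives each doctor $j$ a *ranking* $P_j$, that is, a sequence of distinct contracts from $U_j$, best first. She prefers these contracts to being unmatched, and being unmatched to all others. The *cumulative offer process* [8] maintains the set $A$ of contracts offered so far, initially empty. The contracts in $f(A)$ and their doctors are *held*. In each step, a doctor who is not held and has not exhausted her ranking offers her next contract. A sequence of such steps is a *run*. The set held at the end of a maximal run is the *outcome*. Under (OS), it depends only on $P$ (Lemma 1). *Non-manipulability via contractual terms* is the condition

> (NM) In no profile can a doctor obtain an outcome she prefers by submitting a different ranking.

We call $\mathbb Y$ *safe* if it satisfies (OS), (OSM) and (NM). Hatfield, Kominers and Westkamp [7] proved that a market in which all hospitals are safe has a mechanism that is stable and strategy-proof for the doctors. They also proved a converse for markets with further hospitals: if one hospital is not safe, the others can be given unit-demand preferences for which no such mechanism exists. These theorems motivate our question, but our proofs do not use them.

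For example, let $x,x'$ belong to doctor 1 and $y,y'$ to doctor 2. Over $\{x,x',y\}$, the list $(\{x,y\},\{x'\},\{x\},\{y\},\emptyset)$ is safe but not substitutable. The list $(\{y'\},\{x'\},\{x,y\},\{x\},\{y\},\emptyset)$ is substitutable and satisfies (OSM), but it is not safe. Against the ranking $(y,y')$, doctor 1 stays unmatched with $(x',x)$ and obtains $x$ with $(x)$. Thus a substitutability test does not decide safety.

We first treat (OS) and (OSM) in Corollary 1. We then give the test for safety in Corollary 2 and the matching lower bound in Corollary 3. Part (a) of the first lemma carries the completeness lemma of Croitoru and Mehlhorn [2] over to (OS). Parts (b) and (c) are known [7, 9].

**Lemma 1.** *Assume (OS).*

*(a) $\mathbb Y$ is complete. In particular, $r\le\log N$.*

*(b) If $A$ is the set of contracts of an observable sequence and $d(x)\notin d(f(A))$, then $f(A+x)=f(f(A)+x)$.*

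*(c) All maximal runs of a profile offer the same set of contracts.*

*Proof.* (a) Let $W\subseteq X\in\mathbb Y$. Listing first $W$ and then $X-W$ gives an observable sequence, because $X$ is feasible. By (OS), a contract in $W-f(W)$ would be missing from $f(X)=X$. Hence $f(W)=W$.

(b) We have $f(A+x)\subseteq f(A)+x\subseteq A+x$, by (OS) if $x\notin A$ and trivially otherwise. Apply (outcast).

(c) If two doctors can move, then by (OS) each can still move after the other, and both orders lead to the same offered set. The claim follows by induction on the number of contracts not yet offered. $\Box$

By (b), the continuation of a run depends only on the held set and the unused parts of the rankings. The contracts in $(f(A)+x)-f(A+x)$ are *rejected* in the step that offers $x$. Under (OS), they are never held again.

To test (OS), define a directed graph on $\mathbb Y\times\mathbb Y$. For every $x$ with $d(x)\notin d(X)$, there is an arc from $(X,Z)$ to $(f(X+x),Z)$. If $Z+x\in\mathbb Y$, there is also an arc to $(f(X+x),Z+x)$.

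**Lemma 2.** *A complete list satisfies (OS) if and only if no pair $(X,Z)$ with $Z\succ X$ is reachable from $(\emptyset,\emptyset)$. In that case, it satisfies (OSM) if and only if $|f(X+x)|\ge|X|$ whenever $X\in\mathbb Y$ and $d(x)\notin d(X)$.*

*Proof.* Call $x_1,\dots,x_m$ a *walk* if the sets $X_0=\emptyset$ and $X_i=f(X_{i-1}+x_i)$ satisfy $d(x_i)\notin d(X_{i-1})$. Repetitions are allowed. By completeness, $(X,Z)$ is reachable exactly when some walk has $X_m=X$ and $Z\subseteq\{x_1,\dots,x_m\}$. So the reachability condition says that $X_m=f(\{x_1,\dots,x_m\})$ for every walk.

Under (OS), induction with Lemma 1(b) shows that every walk satisfies this equation and becomes observable when its repetitions are dropped. Conversely, if every walk satisfies the equation, then every observable sequence is a walk, by induction. Then $X_m\subseteq X_{m-1}+x_m$ gives (OS).

The condition for (OSM) is sufficient by Lemma 1(b). It is necessary because $X$ followed by $x$ is observable. $\Box$

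Checking completeness and tabulating all values $f(X+x)$ take $O(|U|N)$ scans of the list, each of cost $O(|U|N)$. The graph has $O(|U|N^2)$ arcs.

**Corollary 1.** *Condition (OS), and the conjunction of (OS) and (OSM), can be tested in time $O(|U|^2N^2)$.*

We turn to (NM), and assume (OS) and (OSM) up to and including Theorem 6. Let $B(P)$ be the set offered in a maximal run of $P$. The *result* of $P$ is the pair $(Y,S)$, where $Y=f(B(P))$ is the outcome and $S=B(P)-Y$ is the set of rejected contracts.

A profile *fits* a pair $(Y,S)$ if, for every $j$, its ranking $P_j$ begins with the contracts of $S_j$ in some order, continues with $Y_j$, and contains nothing further when $Y_j=\emptyset$. Every profile fits its result.

A *conflict* consists of a contract $z$ and two profiles $P,P'$ that differ only in the ranking of $d(z)$, such that $z$ is rejected under $P$ and belongs to the outcome of $P'$.

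**Lemma 3.** *(NM) fails if and only if there is a conflict. If there is one, there is one in which all doctors outside $d(X)+d(z)$ have empty rankings, for some $X\in\mathbb Y$.*

*Proof.* The contracts that a doctor prefers to her outcome under $P$ are exactly her rejected contracts. This proves the first claim.

Given a conflict, let $e=d(z)$ wait until no other doctor can move. This first stage is common to both profiles. Let $X$ be held at its end. For $j\in d(X)$, replace $P_j$ by its suffix starting at $X_j$. Give empty rankings to all other doctors except $e$. By completeness, the first stage now offers and holds exactly $X$. By Lemma 1(b), both runs then continue as before. $\Box$

A conflict involves two runs that may read the same rankings in very different orders. We will replace each run by a condition on its *set* of rejected contracts. The condition is always necessary. We prove it sufficient only for safe lists, and this is enough: if it describes a conflict, the list cannot be safe.

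**Lemma 4.** *Let $\mathbb Y$ be safe. If some profile has result $(Y,S)$, then every profile that fits $(Y,S)$ has this result.*

*Proof.* Let $P$ have result $(Y,S)$. Contracts ranked after a nonempty $Y_j$ are never offered and may be changed freely. It therefore suffices to consider a profile $P'$ obtained by permuting $S_j$ for one doctor $j$. Let $\bar P$ and $\bar P'$ arise from $P$ and $P'$ by cutting off the ranking of $j$ after $S_j$.

Doctor $j$ is unmatched under $\bar P$. Otherwise a maximal run of $\bar P$ would also be maximal for $P$, and would end with a contract of $S_j$ held. By (NM), she is unmatched under $\bar P'$ too.

We claim that $B(\bar P')\subseteq B(\bar P)$. Run $\bar P'$, letting $j$ wait until nobody else can move. This first stage is also a run of $\bar P$, so it stays within $B(\bar P)$. Let $X$ be held at its end. From then on, only doctors in $d(X)+j$ can move or be held. By (OSM), at most one of them is not held at any time.

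Suppose some doctor $i$ is about to make the first offer outside $B(\bar P)$. Then $i\ne j$, because $S_j\subseteq B(\bar P)$. So $j$ is held, and only $i$ can move. Now delete all contracts outside $B(\bar P)$ from both profiles. This removes only suffixes of rankings. Under the shortened $\bar P$, doctor $j$ is still unmatched. Under the shortened $\bar P'$, the run stops at the moment just described and gives her a contract of $S_j$. This contradicts (NM) and proves the claim.

By symmetry, $B(\bar P')=B(\bar P)$. So $P$ and $P'$ have runs that reach the same offered set, and this set contains $S_j$. From there the two runs continue identically. $\Box$

Let $Y\in\mathbb Y$ and $S\subseteq U-Y$, and let $\pi$ be a linear order on a set of doctors $D\supseteq d(Y\cup S)$. A *support* of $w\in S$ is a member $Q\in\mathbb Y$ with

$$f(Q+w)=Q\qquad\text{and}\qquad Q\subseteq\{y\in Y: d(y)<_\pi d(w)\}\cup\{x\in S: d(x)>_\pi d(w)\}.$$

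We call $S$ *$(Y,\pi)$-supported* if each of its contracts has a support.

**Lemma 5.** *(a) If $(Y,S)$ is the result of a profile and $D\supseteq d(Y\cup S)$, then $S$ is $(Y,\pi)$-supported for some order $\pi$ of $D$.*

*(b) If $\mathbb Y$ is safe and $S$ is $(Y,\pi)$-supported, then every profile that fits $(Y,S)$ has result $(Y,S)$.*

*Proof.* (a) Fix a maximal run. Order the doctors by the time of their last rejection, putting those who are never rejected first and breaking ties arbitrarily. Let $w\in S_j$, and let $Q$ be held just after the last rejection of $j$. Contract $w$ has been offered by then, so $f(Q+w)=Q$ by (outcast).

No doctor rejected in that step occurs in $Q$. A doctor of $Q$ who precedes $j$ is never rejected again, so her contract lies in $Y$. A doctor of $Q$ who follows $j$ is rejected later, so her contract lies in $S$. Thus $Q$ supports $w$.

(b) We use induction on $|S|$. The case $S=\emptyset$ follows from completeness. Otherwise choose $w\in S$ whose doctor is the first of $d(S)$ in $\pi$. No support contains $w$, so $S-\{w\}$ is $(Y,\pi)$-supported.

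Let $Q$ support $w$. The set $Q+w$ is feasible, and the doctors before $d(w)$ have no contracts in $S$. Hence there is a profile $P$ fitting $(Y,S)$ in which every contract of $Q+w$ is ranked first. Let $P^-$ be $P$ with $w$ deleted. By induction, its result is $(Y,S-\{w\})$.

Start a run of $P$ by offering $Q$ and then $w$, and a run of $P^-$ by offering $Q$. Both now hold $Q$, and the unused parts of the rankings agree. They therefore continue identically, and $P$ has result $(Y,S)$. Lemma 4 extends this to all profiles that fit $(Y,S)$. $\Box$

A *frame* consists of

- a contract $z$ with doctor $e$, and a set $D=d(X)+e$ with $X\in\mathbb Y$;
- members $Y,Y'\subseteq U_D$ of $\mathbb Y$ with $z\in Y'$;
- linear orders $\pi,\pi'$ of $D$;
- a label $<$, $=$ or $>$ for each $j\in D-\{e\}$, where $<$ requires $Y_j\neq\emptyset$, $=$ requires $Y_j=Y'_j$, and $>$ requires $Y'_j\ne\emptyset$.

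A *witness* is a frame together with sets $S\subseteq U_D-Y$ and $S'\subseteq U_D-Y'$ such that

- **(W1)** $S$ is $(Y,\pi)$-supported and $S'$ is $(Y',\pi')$-supported;
- **(W2)** $S_j\subseteq S'_j$ if $j$ has label $<$ or $=$, and $S'_j\subseteq S_j$ if $j$ has label $>$ or $=$;
- **(W3)** $z\in S$, and $Y_j\subseteq S'_j$ if $j$ has label $<$, and $Y'_j\subseteq S_j$ if $j$ has label $>$.

**Theorem 6.** *A list satisfying (OS) and (OSM) is safe if and only if it has no witness.*

*Proof.* Suppose (NM) fails. Take a conflict as in the second part of Lemma 3, with results $(Y,S)$ and $(Y',S')$. Lemma 5(a) supplies $\pi$ and $\pi'$. For $j\ne e$, both $S_j$ and $S'_j$ are prefixes of the same ranking. If they have equal length, then $Y_j=Y'_j$, and we use the label $=$. If $S_j$ is shorter, the next contract of the ranking forms $Y_j$ and lies in $S'_j$, and we use the label $<$. The remaining case is symmetric. This gives a witness.

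Now suppose that a safe list has a witness. Give a doctor with label $<$ the ranking

$$S_j,\quad Y_j,\quad S'_j-(S_j\cup Y_j),\quad Y'_j,$$

with each part in any order. Treat the label $>$ symmetrically. Give a doctor with label $=$ the ranking $S_j,Y_j$, and give empty rankings to doctors outside $D$. Let $e$ rank $S_e,Y_e$ in $P$ and $S'_e,Y'_e$ in $P'$. Then $P$ fits $(Y,S)$ and $P'$ fits $(Y',S')$. By Lemma 5(b), these pairs are their results. Since $z\in S\cap Y'$, we have a conflict, contrary to safety. $\Box$

Once the frame is fixed, $S$ and $S'$ can be found by deletion. Say that $w\in S$ *offends* if it has no support, or if (W2) requires it to lie in $S'$ and it does not. Define the same for $w\in S'$. The algorithm is shown in Figure 1.

```
1. The observable conditions
   make the list coherent
   if it is not complete then return NOT SAFE
   if (OS) or (OSM) fails (Lemma 2) then return NOT SAFE

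2. Search for a witness
   for all frames do
       S := U_D - Y;  S' := U_D - Y'
       while a contract of S or S' offends do delete it from that set
       if (W3) holds then return NOT SAFE

3. return SAFE
```

**Figure 1.** The test for safety.

Suppose $(T,T')$ satisfies (W1) and (W2) for the current frame. As long as $T\subseteq S$ and $T'\subseteq S'$, no contract of $T$ offends in $S$ and no contract of $T'$ offends in $S'$. So the loop ends with the largest pair satisfying (W1) and (W2). Condition (W3) is preserved when the sets grow. Hence the algorithm finds a witness whenever the frame has one.

Each frame needs at most $2|U|$ deletions, and each is found in polynomial time. There are at most $|U|N^3\,3^r((r+1)!)^2$ frames. The second phase is reached only for complete lists, where $r\le\log N$. There we have $3^r\le N^2$ and, for $N\ge2$, $(r!)^2\le N^{2\log\log N}$.

**Corollary 2.** *Safety of a strict preference list can be decided deterministically in time $(r!)^2(N|U|)^{O(1)}$, and in time $N^{2\log\log N+O(1)}|U|^{O(1)}$.*

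Only the enumeration of $\pi$ and $\pi'$ keeps this algorithm from being polynomial. We now show that a cost of this kind is unavoidable under the Exponential Time Hypothesis (ETH). This hypothesis states that, for some $\varepsilon>0$, no algorithm decides 3-SAT on $n$ variables in time $O(2^{\varepsilon n})$.

By the sparsification lemma [11] and the standard replacement of each variable by a cycle of copies [14], ETH excludes time $2^{o(n)}$ even for formulas with exactly three literals per clause, repetitions allowed, and at most nine occurrences per variable. Let $\varphi$ be such a formula. By adding unused variables, we may assume that $n=s^4$, where $s\ge2$ is a power of two.

We will build a list of length $2^{O(n/\log n)}$. The doctors' rankings will encode a matrix, which the hospital reads either by rows or by columns.

Split the variables into $s$ *rows* of size $s^3$. The *type* of a clause is the triple of rows of its variables. Distribute the clauses of each type as evenly as possible over $s$ *columns*. The *cell* $(i,l)$ consists of the occurrences of variables of row $i$ in clauses of column $l$. There are $3s^2$ pairs of a type and a coordinate at which it equals $i$. For a type with $c$ clauses, such a pair contributes at most $c/s+1$ occurrences to the cell. So a cell has at most $9s^3/s+3s^2=12s^2$ occurrences.

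Put $b=\log(4s)$ and $h=\lceil12s^2/b\rceil$. An $s\times s$ matrix with entries in $\{0,1\}^{hb}$ assigns a truth value to each occurrence of a variable: the $t$-th occurrence in a cell gets the $t$-th bit of the entry. A row *passes* if all occurrences of each of its variables get the same value. A column *passes* if the values satisfy all its clauses. So $\varphi$ is satisfiable exactly when there is a matrix in which all rows and columns pass.

The cells of each diagonal share a memory, which we reuse by the linear write-once code of Rivest and Shamir [12]. For each $\delta$ with $|\delta|<s$, take a separate set $M_\delta$ of *positions*, divided into $h$ blocks of size $4s$. Label the positions of each block bijectively by $\mathbb F_2^b$. For $T\subseteq M_\delta$, obtain $\operatorname{val}(T)\in\{0,1\}^{hb}$ by summing the labels of $T$ within each block. The total number of positions is

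$$k=(2s-1)\cdot4s\cdot h=O(n/\log n).$$

Sets $W_{il}\subseteq M_{l-i}$, one for each cell, *encode* the matrix

$$V_{il}=\operatorname{val}\Big(\bigcup_{0\le t<\min(i,l)}W_{i-t,\,l-t}\Big).$$

**Lemma 7.** *Every $s\times s$ matrix with entries in $\{0,1\}^{hb}$ is encoded by some sets $W_{il}$.*

*Proof.* Go down each diagonal, using at most two new positions per block for each cell. Suppose the sum in a block must change by $c\ne0$. The labels split into $2s$ pairs $\{v,v+c\}$. At most $2(s-1)$ positions of the block have been used, so some pair is unused. Put it into $W_{il}$. $\Box$

Our instance has the following doctors.

- The *selector* has contracts $z_1$ and $z_2$.
- Each cell $(i,l)$ has a *writer*, with a contract $\mathrm{write}(p)$ for every $p\in M_{l-i}$ and a contract $\mathrm{stop}$.
- Each *side* $\sigma\in\{1,2\}$ has $k+s$ *switches*: one *memory switch* $(\sigma,p)$ for each position $p$, and $s$ *checkers*. Every switch has two contracts, $\mathrm{low}$ and $\mathrm{high}$.

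The contracts stop and high are called *final*. Let $K=O(n/\log n)$ be the number of doctors. A *transversal* is a feasible set of size $K$.

*Schedule 1* lists the writers of row 1, the first checker of side 1, the writers of row 2, the second checker of side 1, and so on. *Schedule 2* does the same with the columns and the checkers of side 2.

In a transversal, side $\sigma$ *reads* the entry $\operatorname{val}(T)$ for cell $(i,l)$, where $T$ is the set of $p\in M_{l-i}$ for which $(\sigma,p)$ is high. Checker $i$ of side 1 *approves* if row $i$ passes with the entries read by side 1. Checker $l$ of side 2 approves if column $l$ passes with the entries read by side 2.

Let $F$ be a transversal containing $z_\sigma$. Its *active* doctor is the first doctor of schedule $\sigma$ whose contract is not final. Define $g(F)\subseteq F$ by the first of the following rules that applies.

- **(G0)** If some switch of the other side is high, remove nothing.
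- **(G1)** If the active doctor is a writer with contract $\mathrm{write}(p)$, remove the contract of $(\sigma,p)$ if it is low. Otherwise remove $\mathrm{write}(p)$.
- **(G2)** If the active doctor is a checker, remove her contract if she approves. Otherwise remove nothing.
- **(G3)** If there is no active doctor, remove $z_\sigma$.

No rule removes a final contract.

The list $\mathbb Y_\varphi$ begins with the distinct sets $g(F)$, sorted by decreasing number of final contracts. Among sets with the same number, those that lack a writer or the selector come last. All remaining feasible sets of size less than $K$ follow, by decreasing size. Other ties are broken arbitrarily. We have $|U|=n^{O(1)}$, $r\le K$, and

$$N\le 3^{2(k+s)+1}(k+2)^{s^2}=2^{O(n/\log n)}.$$

The list can be written down in time $2^{O(n/\log n)}$.

**Lemma 8.** *Let $F_0,\dots,F_t$ be transversals such that each $F_{u+1}$ arises from $g(F_u)\ne F_u$ by adding a contract not used before. Let $A$ be their union. Then $f(A)=g(F_t)$. Moreover, $\mathbb Y_\varphi$ is coherent and satisfies (OS) and (OSM).*

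*Proof.* Let $G=f(A)$. It equals or precedes $g(F_t)$. Hence $G=g(F)$ for some transversal $F$, and $G$ has at least as many final contracts as $F_t$. All final contracts of $A$ lie in $F_t$. So $G$, $F$ and $F_t$ have the same final contracts. In particular, $F$ and $F_t$ agree on all switches.

We first show that $G\subseteq F_t$. Otherwise $G$ contains a contract $x\notin F_t$ that was removed from some $F_u$ with $u<t$. This contract does not belong to a switch, which leaves two cases.

Suppose $x=z_\sigma$. In $F_u$, all writers have stopped and the checkers of side $\sigma$ are high. Thus (G0) applies to $F_{u+1}$, and $t=u+1$. Now $F$ and $F_u$ agree on the switches, the writers and the selector. So $F=F_u$ and $x\notin g(F)$, a contradiction.

Suppose $x=\mathrm{write}(p)$ belongs to writer $a$. Then $a$ has stopped in none of $F,F_0,\dots,F_t$. So (G3) applies to none of them, and since $G\subseteq A$, they all contain the same $z_\sigma$. In $F_u$, writer $a$ is active, $(\sigma,p)$ is high, and the switches of the other side are low. These three facts persist up to $F_t$, and therefore hold in $F$. So (G1) removes $x$ from $F$, again a contradiction.

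Thus $G\subseteq F_t$. If $G$ lacks neither a writer nor the selector, then $F=F_t$ and we are done. Otherwise $g(F_t)$ also lacks a writer or the selector, by the order of the list. If all writers have stopped, both sets lack the selector. If not, both contain the same $z_\sigma$ and lack the active doctor, who is determined by $\sigma$ and the final contracts. In either case $G=g(F_t)$.

A feasible set of size less than $K$ precedes its proper subsets and so is chosen from itself. Together with the case $t=0$, this gives coherence. It also shows that an observable sequence consists of contracts of distinct doctors until it forms a transversal. After that, by induction, it proceeds as in the statement. Each held set is contained in the previous one plus the new contract. Its size grows to $K-1$ and stays at least $K-1$, and size $K$ ends the sequence. This gives (OS) and (OSM). $\Box$

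**Theorem 9.** *$\mathbb Y_\varphi$ is safe if and only if $\varphi$ is unsatisfiable.*

*Proof.* By Lemmas 3 and 8, we must determine when there is a conflict. If some ranking is empty, nothing is ever rejected. So all rankings in a conflict are nonempty, and both runs follow the rules (G0)–(G3). Final contracts are never rejected. We consider the other contracts in turn.

A switch offers low only if she ranks it first. Whether it is then rejected does not depend on the rest of her ranking. So this contract is in no conflict.

Suppose a writer $a$ offers $\mathrm{write}(p)$ in two runs that differ only in her ranking. In both, her first contract is not final. Apart from this contract, the runs agree until (G1) is first applied with $a$ active. If this never happens, none of her contracts is rejected. Otherwise she remains active, under the same $z_\sigma$, until she stops or the run ends. If the ranking of switch $(\sigma,p)$ consists of low alone, then $\mathrm{write}(p)$ causes this switch to be rejected, and the run ends with $\mathrm{write}(p)$ held. For every other nonempty ranking, the switch is or becomes high, and $\mathrm{write}(p)$ is rejected. So $\mathrm{write}(p)$ has the same fate in both runs.

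If the selector makes a second offer, then (G0) applies and that offer is kept. The fate of her first offer does not depend on the rest of her ranking. Hence a conflict exists if and only if

$$(*)\qquad\text{for some rankings of the other doctors, each of }z_1,z_2\text{ is rejected when ranked first.}$$

Assume $(*)$. While $z_\sigma$ is held, the switches of the other side do not change, and (G3) requires them to be low. Since this applies to both values of $\sigma$, every switch ranks low first. Also, the ranking of every writer contains stop. Let $W_{il}$ be the set of $p$ for which the writer of $(i,l)$ ranks $\mathrm{write}(p)$ before stop, and let $V$ be the matrix that these sets encode.

In the run starting with $z_\sigma$, the writers are processed in the order of schedule $\sigma$. The high memory switches of side $\sigma$ are, after each writer, exactly those at the positions in the sets $W_{il}$ processed so far. When checker $i$ of side 1 is active, rows $1,\dots,i$ have been processed, so side 1 reads $V_{il}$ for cell $(i,l)$. When checker $l$ of side 2 is active, columns $1,\dots,l$ have been processed. On the diagonal through $(i,l)$, these are the same cells, so side 2 also reads $V_{il}$. Every checker starts low and becomes high in the run of her side, so every checker approves. Thus all rows and columns of $V$ pass, and $\varphi$ is satisfiable.

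Conversely, let $\varphi$ be satisfiable. By Lemma 7, some sets $W_{il}$ encode a matrix in which all rows and columns pass. Let every switch rank low and then high. Let the writer of $(i,l)$ rank the contracts $\mathrm{write}(p)$ with $p\in W_{il}$ and then stop. Both runs proceed as just described, all checkers approve, and (G3) is reached. So $(*)$ holds. $\Box$

For these lists, $N$ tends to infinity with $n$, and both $\log N\cdot\log\log N$ and $r\log r$ are $O(n)$. Either running time below would therefore decide $\varphi$ in time $2^{o(n)}$.

**Corollary 3.** *Unless ETH fails, safety cannot be decided in time $N^{o(\log\log N)}|U|^{O(1)}$, nor in time $2^{o(r\log r)}(N|U|)^{O(1)}$. This holds even for coherent lists that satisfy (OS) and (OSM).*

**Remarks.** Safety is in coNP, by Corollary 1 and Lemma 3. Under ETH it is neither in P, by Corollary 3, nor coNP-hard, by Corollary 2. Our test is polynomial when $r=O(\log N/\log\log N)$, and in particular for hospitals of bounded capacity.

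We know of no earlier complexity bound for the conditions of [7]. The algorithms of [6, 1, 2] concern ordinary substitutability. Other work avoids (NM) by further assumptions: monotone doctor preferences [13], a stronger form of (OS) (see [10]), or hospital preferences that extend to a rich space of doctors [4]. Golowich and Li [5] prove that verifying strategy-proofness is hard for general mechanisms given by circuits. Grouping an instance to gain a logarithmic factor in an ETH bound is a familiar technique; see for example [3].

We have not determined the best constant in front of $\log\log N$, and we have not treated lists with ties.
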